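# WHEN CAN A COIN REPLACE THE COORDINATOR? DECENTRALIZED EXECUTION UNDER K-SPARSE ACTUATOR FAULTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents with independent dynamics and additive rewards lose nothing by acting separately. We ask whether this remains true under the K-sparse Wasserstein fault model, in which an adversary stalls $\kappa=\min(K,\rho)$ of $N$ agents at each of $H$ steps. It does not. For every $\kappa$ there is a fleet on which a central controller loses $O(\kappa\log H)$ while every decentralized policy loses $\Omega(\kappa H)$, the largest possible order. A public coin that carries no information about the state reduces the gap to $\varepsilon\kappa$ once $\kappa\ge(81H^4\varepsilon^{-2}\ln N)^{H+2}$, for arbitrary heterogeneous agents. A budget of this form is necessary. For horizons between orders $\log\log N$ and $\log N/\log\log N$, the worst-case budget at which shared randomness replaces central control is $(\log N)^{\Theta(H)}$, even if the randomness is hidden from the adversary. With two actions per agent, a budget of $2^{\Omega(H/\log H)}$ is still needed.

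## 1 INTRODUCTION

Consider a warehouse in which every robot has an aisle to itself. The robots never meet, their rewards add, and VDN (Sunehag et al., 2018) represents the optimal team value exactly. Now let an adversary stall a few robots at each step. The robots acquire a reason to coordinate. If they all perform a delicate maneuver at the same step, only a few can be stalled during it. If they take turns, all of them can.

This adversary comes from KW-DRO (Anonymous, 2027), which we call the source paper. It allows at most $K$ simultaneous faults and at most $\rho$ faults in expectation. The source paper shows how to compute or approximate the resulting backup for a factorized value function. Its Proposition 9 cautions that the robust fixed point need not be factorizable, using reward matrices that already fail to factorize without faults.

We ask what the faults themselves do. *If the agents are otherwise completely independent, how much does decentralized execution lose, and what must the agents share to recover it?* Our contributions are:

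- **Faults alone defeat decentralized execution.** The worst-case gap to the centralized robust optimum is $\Theta(\kappa H)$ at every budget, even with memory and private randomness (Section 3.2).
- **A public coin restores factorization.** At large budgets, an additive value function indexed by past coin tosses is nearly optimal among all centralized policies. The bound does not depend on the numbers of states, actions or agent types (Sections 3.3 and 4).
- **The required budget is $(\log N)^{\Theta(H)}$.** The matching lower bound builds a fleet in which avoiding faults amounts to passing a polynomial identity test (Section 3.4).

The results are theoretical. Appendix A contains complete proofs.

## 2 RELATED WORK

**Value factorization and robustness.** VDN and QMIX (Rashid et al., 2020) execute by maximizing local utilities. Qu et al. (2026) construct robust utilities whose greedy actions agree with the robust joint greedy action under transition uncertainty. Bhustali et al. (2026) show that redundancy in engineering systems creates coordination patterns that VDN and QMIX cannot represent. In our setting the nominal problem factorizes exactly, and the lower bounds apply to every decentralized policy regardless of architecture.

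**Weakly coupled control.** Pricing a shared budget to separate independent MDPs goes back to Whittle (1988); see also Adelman & Mersereau (2008). Chen & Peng (2025) bound value-decomposition error in such systems. There, the budget belongs to the controller. Ours belongs to an opponent, and the prices must then be randomized. Guan et al. (2023) approximate zero-sum games between large homogeneous teams whose agents observe the population distributions. Our agents may all differ and observe no aggregate.

**Teams against an adversary.** It is well known that correlation can help a team (von Stengel & Koller, 1997; Anantharam & Borkar, 2007) and that communication can help further (Celli & Gatti, 2018). We determine when correlation is as good as full communication for agents coupled only by a fault budget. We know of no earlier upper or lower bound for this threshold.

**Borrowed techniques.** We use the dual of budgeted uncertainty (Bertsimas & Sim, 2004) and the sampling of sparse mixed strategies (Althöfer, 1994; Lipton & Young, 1994). Theorem 1 is in the spirit of lower bounds for universal set cover (Jia et al., 2005). Theorem 3 uses polynomial fingerprinting (Kushilevitz & Nisan, 1997) and the variable-by-variable reduction of Lund et al. (1992).

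## 3 THEORY: THE COST OF DECENTRALIZATION UNDER SPARSE FAULTS

### 3.1 Independent Fleets

**Definition 1 (Fleet).** A fleet consists of $N\ge2$ finite MDPs with horizon $H$, fixed start states and independent transitions. Local states record the time and the agent's identity. Every state offers the action `noop`. Rewards are nonnegative, the team reward is their sum, and the optimal fault-free local value satisfies $V(x)\le1$ at every local state $x$.

At each step the adversary observes the past states and actions and chooses a law for a set $S$ of agents, subject to $|S|\le K$ and $\mathbb E|S|\le\rho$. These laws form the source paper's ambiguity set $\mathcal P_{\rho,K}$. The agents in $S$ are *stalled*, meaning forced to play `noop`. Write $\mathcal A(S)$ for the joint actions that remain available.

Unless stated otherwise, $\kappa=\min(K,\rho)$ is an integer in $[1,N]$. We use only two facts: every admissible law has $\mathbb E|S|\le\kappa$, and every law on sets of size at most $\kappa$ is admissible.

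The regret of a local action is
$$c(x,a)=V(x)-r(x,a)-\mathbb E[V(x')\mid x,a]\in[0,1].$$
The team's *loss* is its optimal fault-free value minus its expected reward. By telescoping, this equals the expected sum of all regrets. A central controller sees everything, and its optimal worst-case loss satisfies $L_H^\star=0$ and
$$L_t^\star(\boldsymbol x)=\max_{P\in\mathcal P_{\rho,K}}\mathbb E_{S\sim P}\min_{\boldsymbol a\in\mathcal A(S)}\Big[\sum_i c(x_i,a_i)+\mathbb E L_{t+1}^\star(\boldsymbol x')\Big].\tag{1}$$
This is the source paper's full robust backup, written in terms of loss. Let $L^\star$ be its value at the start state.

**Definition 2 (Decentralized policies).**

- Under a *local* policy, each agent uses only its own history and private randomness.
- Under a *public-coin* policy, each agent may also use a sequence of common coins. Each step's coin is tossed after $S$ is drawn and is shown to everyone, including the adversary.
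- Under a *secret-coin* policy, each agent uses its own history and an unlimited shared random seed that the adversary cannot see.

Coins and seeds are independent of the environment's randomness, and the adversary knows the policy. Let $L^{\rm loc}$, $L^{\rm pub}$ and $L^{\rm sec}$ be the infimal worst-case losses of the three classes. Then
$$0\le L^\star\le L^{\rm sec}\le L^{\rm pub}\le L^{\rm loc}\le\kappa H.\tag{2}$$
The last inequality holds because the optimal fault-free policy incurs regret at most one per stall.

### 3.2 Local Policies Can Lose the Maximum

**Theorem 1 (Gap without a coin).** *For every $\kappa$ and every $H\ge4$, there is a fleet with deterministic transitions, two actions per agent and $N\le2^H\kappa$ for which*
$$L^\star\le2\kappa\log_2H\qquad\text{and}\qquad L^{\rm loc}\ge\kappa H/32.$$

By (2), no local policy on this fleet improves by more than a constant factor on ignoring faults. This covers greedy execution of any utilities computed from the agents' own histories, whichever mixer trained them. The separation persists at fractional radii such as the source paper's $\rho=1/2$ (Appendix A.1).

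In the construction, each stalled agent must later choose a time at which to be vulnerable. Almost all agents in any stalled group can be fitted into logarithmically many times, but finding those times requires knowing the group.

### 3.3 Core Result: A Public Coin Suffices at Large Budgets

**Theorem 2 (Factorization with a coin).** *Let $0<\varepsilon\le1$. Every fleet satisfies*
$$L^{\rm pub}\le L^\star+\varepsilon\kappa$$
*under either of the following conditions:*

*(a) $\kappa\ge(81H^4\varepsilon^{-2}\ln N)^{H+2}$;*

*(b) $\kappa\ge\kappa_0(H,\varepsilon)$, where $\kappa_0$ depends on nothing else.*

*Under either condition, two pairs $(K,\rho)$ with the same minimum $\kappa$ have values of $L^\star$ within $\varepsilon\kappa$ of each other.*

For fixed $H$ and large $\kappa$, this applies to the fleet of Theorem 1. A signal that says nothing about who was stalled is then almost as useful as seeing every stall.

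The last assertion complements the source paper's Proposition 3, which shows that one greedy backup depends only on $\min(K,\rho)$. For fleets at large budgets, the same holds approximately for the unrestricted robust optimum.

### 3.4 How Large the Budget Must Be

**Theorem 3 (Gap with a secret coin).**

*(a) Let $N$ be sufficiently large and let $30\ln\ln N\le H\le\ln N/\ln\ln N$. For every $\kappa\le(\ln N)^{H/10}$, some fleet with $N$ agents and horizon $H$ has*
$$L^{\rm sec}\ge L^\star+\kappa/16.$$

*(b) There is an absolute constant $C$ such that, for all $\kappa\ge4$ and $H\ge C\log\kappa\log\log\kappa$, some fleet with two actions per agent and $N=O(\kappa^2H\log\kappa)$ has*
$$L^{\rm sec}\ge L^\star+\frac{\kappa H}{C\log\kappa\log\log\kappa}.$$

Fix $\varepsilon<1/16$. In the range of part (a), the bound in Theorem 2(a) is at most $(\ln N)^{6H}$ for large $N$. The budget beyond which shared randomness always comes within $\varepsilon\kappa$ of central control therefore lies between
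$$(\ln N)^{H/10}\qquad\text{and}\qquad(\ln N)^{6H}.$$
By Theorem 2(b), some lower limit on $H$ in part (a) is unavoidable. Part (b) shows that when $\kappa$ is polynomial in $H$, a coin improves the worst-case gap $\Theta(\kappa H)$ by at most logarithmic factors.

In these fleets the agents must agree on a long record that depends on their private bits. The record is repeatedly shortened by evaluating a polynomial at a point that the agents choose. They could conceal a disagreement by choosing a point where their polynomials coincide, and the adversary uses stalls to penalize those points.

**Corollary 4 (Discounting).** *Consider infinite-horizon fleets with discount $\gamma\in(0,1)$ and local values at most one, so that $L^\star$ is given by the source paper's robust fixed point. The conditions of Theorem 2, with*
$$H=\Big\lceil\frac1{1-\gamma}\ln\frac1{\varepsilon(1-\gamma)}\Big\rceil,$$
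*imply $L^{\rm pub}\le L^\star+2\varepsilon\kappa$. For $H\le1/(1-\gamma)$, Theorems 1 and 3 hold with the loss $\kappa H/32$ and the two gaps divided by $e$.*

## 4 METHOD: PRICE TREES

The policy behind Theorem 2 walks down a tree whose nodes assign a price to a stall. Given the tree, each agent solves its own dynamic program.

### 4.1 Local Utilities

Fix an integer $m\ge2$ and a step size $\eta$ with $1/\eta$ an integer. Let $\Lambda=\{\eta,2\eta,\dots,1+\eta\}$. The set $\mathcal T_H$ contains only the empty tree. A tree in $\mathcal T_t$ is a tuple $p=(\lambda;p_1,\dots,p_m)$ with price $\lambda\in\Lambda$ and children $p_j\in\mathcal T_{t+1}$.

Each tree has an expected total price $\ell^p$ and a local loss $D^p(x)$, both zero for the empty tree. For $p\in\mathcal T_{t+1}$ and a local state $x$ at time $t$, put
$$G^p(x,a)=c(x,a)+\mathbb E[D^p(x')\mid x,a],$$
$$g^p(x)=\min_aG^p(x,a),\qquad\delta^p(x)=G^p(x,\texttt{noop})-g^p(x).$$
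For $p=(\lambda;p_1,\dots,p_m)\in\mathcal T_t$, put
$$\ell^p=\lambda+\frac1m\sum_j\ell^{p_j},\qquad D^p(x)=\frac1m\sum_jg^{p_j}(x)+\Big(\frac1m\sum_j\delta^{p_j}(x)-\lambda\Big)^+.\tag{3}$$
Finally, define the additive certificate and its optimum:
$$F^p(\boldsymbol x)=\kappa\ell^p+\sum_iD^p(x_i),\qquad U_t(\boldsymbol x)=\min_{p\in\mathcal T_t}F^p(\boldsymbol x).$$

### 4.2 Decentralized Execution

Start with a tree attaining $U_0$ at the start state. At each step, the coin selects a uniformly random child $p_j$ of the current tree. Every unstalled agent plays an action minimizing $G^{p_j}(x_i,\cdot)$, and $p_j$ becomes the current tree.

This is greedy VDN execution with utilities $V(x)-G^{p_j}(x,a)$, and $\delta^{p_j}$ is the source paper's utility drop. In Theorem 2(a), the coin has $O(\log(H/\varepsilon)+\log\log N)$ bits per step.

**Lemma 5 (Certificate).** *Started from $\boldsymbol x$ with tree $p$, this policy has loss at most $F^p(\boldsymbol x)$ against every adversary.*

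Theorem 2 follows once we show that some adversary forces even a central controller to lose nearly $U_0$.

## 5 CONCLUSION

A sparse fault budget can by itself make decentralized execution lose the maximum possible order of value. Shared randomness repairs this at large budgets, and the worst-case budget needed is $(\log N)^{\Theta(H)}$ over the stated range of horizons.

We do not determine the constant in the exponent or give an efficient method for finding the best price tree. Theorem 3(a) uses very large local state and action sets, and the two-action bound is weaker. All our lower bounds use fleets in which a stall can do more than delay an agent. The case in which `noop` merely pauses the local state remains open.

## A PROOFS

In both lower-bound constructions, each agent receives reward one at the last step unless it has *forfeited*, and receives no other reward. Without faults, every agent can avoid forfeiting. The loss is therefore the expected number of forfeits. Actions have no effect except as described, and we pad with idle steps and idle agents when needed.

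### A.1 Proof of Theorem 1

**The fleet.** Let $T$ be the largest power of two with $4T\le H$, so that $T>H/8$. Let $w=\log_2(2T)\le T$. There are $T$ marking steps, then $w$ writing steps, then $2T$ steps called *slots*.

For every marking step $t$ and every set $B$ of $T$ slots, create $\kappa$ agents of type $(t,B)$. Such an agent becomes *marked* if it plays `noop` at step $t$. Unmarked agents never forfeit. A marked agent spells the name of a slot in binary during the writing steps, with `noop` meaning zero. If that slot is in $B$, the agent forfeits. Otherwise the slot is *legal*, and the agent forfeits exactly if it plays `noop` during that slot.

**Central control.** The controller never voluntarily plays `noop` at a marking step or a slot. The number $M$ of marked agents then satisfies $\mathbb EM\le\kappa T$.

Half of the slots are legal for each agent. Hence, in any group of agents, some slot is legal for at least half. Choosing $w-1$ slots greedily accommodates all but $M/T$ marked agents, and the controller directs each accommodated agent to its slot.

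An agent can forfeit only if it is left out, stalled while writing, or stalled in a chosen slot. Thus
$$L^\star\le\kappa+w\kappa+(w-1)\kappa\le2\kappa\log_2H.$$

**Local policies.** Fix a local policy. At each marking step $t$, the adversary stalls all agents of one type $(t,B_t)$. It stalls nobody during writing. The stalled agents therefore write independent slots, with laws known to the adversary.

Let $\mu_s$ be the expected number of agents stalled so far that will legally write slot $s$. Choose $B_t$ to be the $T$ slots with the largest current $\mu_s$. Since $\sum_s\mu_s\le\kappa T$, every slot outside $B_t$ has $\mu_s\le\kappa$. Only those slots gain load, and each gains at most $\kappa$. Hence $\mu_s\le2\kappa$ throughout.

Let $n_s$ be the final realized count, with mean $\mu_s$. During slot $s$, the adversary stalls $\min(\kappa,n_s)$ of those agents. Independence gives $\mathbb En_s^2\le\mu_s+\mu_s^2\le3\kappa\mu_s$. Since $\min(\kappa,n)\ge n-n^2/(4\kappa)$, we obtain $\mathbb E\min(\kappa,n_s)\ge\mu_s/4$. Adding the agents that wrote illegal slots, the loss is at least
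$$\Big(\kappa T-\sum_s\mu_s\Big)+\frac14\sum_s\mu_s\ge\frac{\kappa T}4\ge\frac{\kappa H}{32}.\qquad\square$$

**Remark: fractional radii.** For $0<\rho<1$, use one agent of each type. The same controller gives $L^\star\le2\rho\log_2H$. Let the adversary carry out each planned stall independently with probability $\rho$. Then $\sum_s\mu_s\le\rho T$ and $\mu_s\le2\rho$, and slot $s$ yields at least $\rho\mu_s/4$ expected forfeits. Hence $L^{\rm loc}\ge\rho^2H/32$.

### A.2 Proof of Lemma 5

We use backward induction. Let $p=(\lambda;p_1,\dots,p_m)$ and $\bar\delta_i=\frac1m\sum_j\delta^{p_j}(x_i)$. The coin is independent of $S$. By the induction hypothesis, the remaining loss given $S$ is therefore at most
$$\frac1m\sum_j\Big[\kappa\ell^{p_j}+\sum_ig^{p_j}(x_i)\Big]+\sum_{i\in S}\bar\delta_i.$$
The last sum is at most $\lambda|S|+\sum_i(\bar\delta_i-\lambda)^+$. Taking expectations and using $\mathbb E|S|\le\kappa$ gives $F^p(\boldsymbol x)$. $\square$

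### A.3 Proof of Theorem 2

We first record two bounds.

First, $0\le D^p\le V$. Indeed, if this holds for the children, then $0\le G^{p_j}(x,a)\le V(x)-r(x,a)$, and (3) gives $D^p(x)\le\frac1m\sum_jG^{p_j}(x,\texttt{noop})\le V(x)$. In particular, $D^p$ and $\delta^p$ take values in $[0,1]$.

Second, the tree whose prices all equal one has $D^p=0$. Hence $U_0\le\kappa H$.

**Lemma 6 (Minimum of independent sums).** *Let $\mathcal T$ be finite and let $Z^p=b^p+\sum_iY_i^p$ for $p\in\mathcal T$, with constants $b^p\ge0$. Suppose the vectors $(Y_i^p)_p\in[0,1]^{\mathcal T}$ are independent over $i$. For $0<\eta<1$,*
$$\mathbb E\min_pZ^p\ge(1-\eta)\min_p\mathbb EZ^p-\frac{\ln|\mathcal T|}\eta.$$

*Proof.* For $y\in[0,1]$ we have $e^{-\eta y}\le1-\eta(1-\eta)y$. Independence gives $\mathbb Ee^{-\eta Z^p}\le e^{-\eta(1-\eta)\mathbb EZ^p}$. By Jensen's inequality, $e^{-\eta\mathbb E\min_pZ^p}\le\sum_p\mathbb Ee^{-\eta Z^p}$. Take logarithms. $\square$

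For part (a), set
$$1/\eta=\lceil8H^2/\varepsilon\rceil,\qquad m=\lceil\tfrac12\eta^{-2}\ln N\rceil,\qquad\Gamma=\ln|\mathcal T_0|.$$
Note that $\ln|\mathcal T_t|\le\Gamma$ for every $t$. Fix a joint state $\boldsymbol x$ at time $t<H$. For $p\in\mathcal T_{t+1}$, define
$$J^p(z)=\kappa\ell^p+\sum_i\big[g^p(x_i)+z_i\delta^p(x_i)\big],\qquad v=\max_{\substack{z\in[0,1]^N\\ \sum_iz_i\le\kappa}}\ \min_{p\in\mathcal T_{t+1}}J^p(z).$$

**Step 1: some tree has certificate close to $v$.** By the minimax theorem, there is a law $\mu$ on $\mathcal T_{t+1}$ with $v=\max_z\mathbb E_{p\sim\mu}J^p(z)$. Put $\delta_i=\mathbb E_\mu\delta^p(x_i)$, and let $\lambda$ be the $\kappa$-th largest $\delta_i$. The maximum over $z$ selects the $\kappa$ largest, so
$$v=\mathbb E_\mu\Big[\kappa\ell^p+\sum_ig^p(x_i)\Big]+\kappa\lambda+\sum_i(\delta_i-\lambda)^+.$$
Choose $\lambda'\in\Lambda\cap[\lambda+\eta,\lambda+2\eta]$. Draw $p_1,\dots,p_m$ independently from $\mu$, and let $\bar\delta_i=\frac1m\sum_j\delta^{p_j}(x_i)$. Then
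$$(\bar\delta_i-\lambda')^+\le(\delta_i-\lambda)^++\mathbf 1\{\bar\delta_i>\delta_i+\eta\}.$$
By Hoeffding's inequality, each indicator has mean at most $e^{-2m\eta^2}\le1/N$. Averaging the certificate of the random tree $(\lambda';p_1,\dots,p_m)$ gives
$$U_t(\boldsymbol x)\le v+2\eta\kappa+1.\tag{4}$$

**Step 2: an admissible adversary nearly attains $v$.** Take a maximizer $z$ in the definition of $v$. Include each agent $i$ in a set $S'$ independently with probability $z_i$. If $|S'|>\kappa$, delete agents until $\kappa$ remain, and call the result $S$.

Both the mean and the variance of $|S'|$ are at most $\kappa$, so the expected number of deletions is at most $\sqrt\kappa$. Each deletion lowers every $J^p$ by at most one. Applying Lemma 6 to $J^p(\mathbf 1_{S'})$ yields
$$\mathbb E\min_pJ^p(\mathbf 1_S)\ge(1-\eta)v-\Gamma/\eta-\sqrt\kappa.\tag{5}$$

**Step 3: observing the transitions helps little.** Fix $S$ and $\boldsymbol a\in\mathcal A(S)$. The next local states are independent, so Lemma 6 gives
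$$\begin{aligned}\sum_ic(x_i,a_i)+\mathbb EU_{t+1}(\boldsymbol x')&\ge(1-\eta)\min_p\Big[\kappa\ell^p+\sum_iG^p(x_i,a_i)\Big]-\Gamma/\eta\\&\ge(1-\eta)\min_pJ^p(\mathbf 1_S)-\Gamma/\eta.\end{aligned}\tag{6}$$

**Step 4: induction.** Let $\beta=2\Gamma/\eta+\sqrt\kappa+2\eta\kappa+1$. Combining (4)–(6),
$$\max_P\mathbb E_S\min_{\boldsymbol a\in\mathcal A(S)}\Big[\sum_ic(x_i,a_i)+\mathbb EU_{t+1}(\boldsymbol x')\Big]\ge(1-\eta)^2U_t(\boldsymbol x)-\beta.$$
Since $c\ge0$, backward induction in (1) gives
$$L_t^\star\ge(1-\eta)^{2(H-t)}U_t-(H-t)\beta.$$
Using $U_0\le\kappa H$ and Lemma 5, we obtain at the start state
$$U_0-2\eta H^2\kappa-H\beta\le L^\star\le L^{\rm pub}\le U_0.\tag{7}$$

**Step 5: parameters.** Suppose that
$$\kappa\ge\max(1,\Gamma)/\eta^2.\tag{8}$$
Then each of $\Gamma/\eta$, $\sqrt\kappa$ and $1$ is at most $\eta\kappa$, so $\beta\le6\eta\kappa$. The two ends of (7) differ by at most $8\eta H^2\kappa\le\varepsilon\kappa$. Since $U_0$ depends on $(K,\rho)$ only through $\kappa$, both conclusions follow.

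A tree has at most $m^H$ priced nodes, so $\Gamma\le m^H\ln(1+1/\eta)\le m^H/\eta$. Moreover,
$$m^H\eta^{-3}\le(\eta^{-2}\ln N)^{H+2}\le(81H^4\varepsilon^{-2}\ln N)^{H+2}.$$
Thus condition (a) implies (8).

**Part (b).** Give the trees in $\mathcal T_t$ a level-dependent number of children, $m_t=|\mathcal T_{t+1}|/\eta$. In Step 1, order $\mathcal T_{t+1}$ arbitrarily, draw $u$ uniformly from $(0,1)$, and let $p_j$ be the $(j-u)/m_t$ quantile of $\mu$.

The number of copies of each tree $p$ has mean $m_t\mu(p)$ and is always within one of that mean. Hence $\bar\delta_i\le\delta_i+\eta$ always, and (4) still holds. Lemma 5 and the other steps are unchanged. Now $\Gamma$ depends only on $H$ and $\varepsilon$, and the right side of (8) defines $\kappa_0$. $\square$

### A.4 From Polynomial Tests to Fleets

Let $\mathbb F$ be a field of size $q=2^w$, and let $1\le k<q$. A *curve* is a vector $\phi(z)$ of polynomials of degree at most $k$ whose first coordinate is $z$. Two properties are immediate:

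- If $\phi(R)=\phi'(R')$, then $R=R'$.
- Distinct curves of the same dimension agree at no more than $k$ points.

A *scheme* has $\kappa$ addresses and $d$ rounds. A *run* at address $j$ begins with an initial record $\sigma_0$, which *displays* a bit determined by $j$ and $\sigma_0$. In round $t$, the run chooses a curve $\phi_t$ from a nonempty set $\mathcal C_{t,j}(\sigma_{t-1})$. It then chooses a point $R_t\in\mathbb F$ and sets $\sigma_t=\phi_t(R_t)$. All curves of one round have the same dimension, and final records are written with $n$ bits. We require two conditions.

**(S1)** For fixed $t$ and $j$, distinct records $\sigma$ have disjoint sets $\mathcal C_{t,j}(\sigma)$.

**(S2)** For every $b\in\{0,1\}^\kappa$, there is a run at each address $j$ that displays $b_j$ and chooses $\phi_t$ using only $b,R_1,\dots,R_{t-1}$. Whenever these runs use a common sequence of points, they end in the same record.

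**Lemma 7 (Embedding).** *Suppose $q\ge16dk$, and suppose the choices in a run can be entered in $h$ steps using $A\ge2$ actions. There is a fleet with $A$ actions, horizon $1+h+d+2n$, and at most $(h+2n+3)\kappa+\kappa^2dq^k$ agents, for which*
$$L^\star\le(h+n+\tfrac1{16})\kappa,\qquad L^{\rm sec}\ge(h+n+\tfrac18)\kappa.$$

*Proof.* **Step 1: the fleet.** Agents called *runners* each carry out a run, storing their choices in their local states. Each address $j$ has three kinds of runner:

- There are $2(n+1)$ *anchors*, whose runs are unrestricted.
- There is one *tester*. Its first transition gives it a uniform bit $b_j$, which its initial record must display.
- For each round $t$ and each $k$-element set $B\subset\mathbb F$, there is a *cohort* $(j,t,B)$ of $\kappa$ runners.

Each round has a marking step between the choice of curve and the choice of point. A member of cohort $(j,t,B)$ that plays `noop` at the marking step of round $t$ must choose $R_t\notin B$. Action sequences are mapped onto the currently legal choices by fixed surjections, so every choice is legal.

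Each of the $h$ choice steps also has $\kappa$ agents called *guards*, which forfeit if they play `noop` at that step.

After round $d$ comes the *crossing*. Each of the $n$ bit positions has two steps, labeled 0 and 1. A runner forfeits if, for some position, it plays `noop` at the step labeled by that bit of its final record.

**Step 2: central control.** The controller sees $b$ and has every runner follow the run that (S2) provides for its address. Guards never voluntarily play `noop`, and neither do runners at marking or crossing steps. In each round, the controller chooses the common point $R_t$ that is forbidden to the fewest runners. Their number is at most $k/q$ times the number stalled at that marking step.

Call a runner *derailed* if it is stalled at a choice step or is forbidden a chosen point. The expected total number of derailed runners and forfeiting guards is at most $h\kappa+dk\kappa/q$. All other runners have the same final record, so they are vulnerable during the same $n$ steps. Hence
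$$L^\star\le(h+dk/q+n)\kappa\le(h+n+\tfrac1{16})\kappa.$$

**Step 3: the adversary preserves a disagreement.** Fix a secret-coin policy. At every choice step, the adversary stalls that step's guards. This causes $h\kappa$ forfeits.

It also privately selects a uniformly random anchor, the *reference*. The reference's address $j$ is uniform. The tester at $j$ becomes the *witness*. Its bit is independent of the reference's initial record, so their initial records differ with probability at least $1/2$. If they coincide, the adversary stalls nobody at marking steps.

Otherwise, the adversary maintains a witness at address $j$ whose record differs from the reference's. In round $t$, their curves are distinct by (S1). The adversary observes both curves, picks a $k$-element set $B$ containing all points where they agree, and stalls cohort $(j,t,B)$. There are two cases.

- If the reference chooses $R_t\notin B$, the witness's new record still differs. Equality would require both to choose the same point and both curves to agree there.
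- If the reference chooses $R_t\in B$, every member of the stalled cohort chooses a different point and so has a different record. The adversary draws a uniformly random member as the new witness.

Thus, with probability at least $1/2$, the last witness and the reference have different final records.

**Step 4: one random disagreement implies many.** Let $\sigma^*$ be the bitwise majority of the anchors' final records, with ties broken toward zero. Call a runner a *stray* if its final record is not $\sigma^*$. Let $Y$ be the number of strays, and put $\xi=\mathbb E\min(1,Y/\kappa)$.

Condition on the team's seed and the testers' bits. This fixes the runs of all anchors and testers, since none is stalled before the crossing. It therefore fixes $\sigma^*$. It also fixes the run that each cohort member makes if its cohort is stalled, because each agent sees only its own history and the seed.

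The fraction of anchors that are strays is at most $\min(1,Y/\kappa)$, and so is the fraction of testers. After averaging, the reference and the initial witness are each strays with probability at most $\xi$.

Now let $y_i$ be the fraction of strays in the cohort from which the $i$-th new witness is drawn, with $y_i=0$ if there is no such draw. Under the conditioning, $y_i$ is determined before the $i$-th draw, and it is the probability that this draw is a stray. The cohorts are disjoint, so $\Sigma=\sum_iy_i\le Y/\kappa$. Therefore
$$\begin{aligned}\Pr(\text{some drawn witness is a stray})&\le\Pr(\Sigma>1)+\mathbb E\sum_iy_i\mathbf 1\{y_1+\dots+y_i\le1\}\\&\le2\,\mathbb E\min(1,\Sigma)\le2\xi.\end{aligned}$$
If two final records differ, at least one belongs to a stray. Step 3 now gives $1/2\le\xi+\xi+2\xi$, so $\xi\ge1/8$.

**Step 5: the crossing.** The adversary now sees all final records. It selects $\min(\kappa,Y)$ strays and stalls each at a vulnerable step where its bit differs from $\sigma^*$.

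At each of the $n$ steps labeled by $\sigma^*$, at least $(n+1)\kappa$ anchors are vulnerable. At most $\kappa$ of them are selected strays, and at most $(n-1)\kappa$ were stalled at earlier such steps. The adversary stalls $\kappa$ of the rest.

No step uses more than $\kappa$ stalls, and all these victims are distinct. The expected number of forfeits is at least $(h+n+\xi)\kappa\ge(h+n+\frac18)\kappa$. $\square$

### A.5 Proof of Theorem 3

In both parts, $q=2^w$ is the least power of two with $q\ge16dk$.

**Part (a): repeated fingerprinting.** Define record lengths by $s_d=2$ and $s_{t-1}=(k+1)(s_t-1)$. Every $s_t\ge2$, so $s_{t-1}\ge ks_t/2$ and $s_0\ge(k/2)^d$.

Suppose $\kappa\le s_0$. An initial record is a vector in $\{0,1\}^{s_0}\subset\mathbb F^{s_0}$, and at address $j$ it displays its $j$-th coordinate. In round $t$, split the record into blocks $u_0,\dots,u_k\in\mathbb F^{s_t-1}$. The only allowed curve is
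$$\phi(z)=\Big(z,\ \sum_{i=0}^ku_iz^i\Big).$$
The curve determines the record, which gives (S1). For (S2), start every run with $b$ padded by zeros. With large action sets, the initial record and each point take one step to enter. Thus $h=d+1$ and $n=2w$.

Take $d=\lfloor H/4\rfloor$ and $k=\lceil\sqrt{\ln N}\rceil$. For sufficiently large $N$, we have $q\le(\ln N)^2$, and the following hold.

- The scheme has enough coordinates, since $(k/2)^d\ge(\ln N)^{0.45\cdot0.24H}\ge\kappa$.
- Its horizon is $2d+2+4w\le H/2+15\ln\ln N\le H$.
- Since $q^k=N^{o(1)}$ and $\kappa\le N^{1/10}$, it uses at most $\kappa^2N^{o(1)}\le N$ agents.

Lemma 7 gives the gap $\kappa/16$.

**Part (b): entering the record gradually.** Take $k=1$ and $d=\lceil\log_2\kappa\rceil$, and identify the addresses with distinct points $j\in\{0,1\}^d$. An initial record is a single bit, which it displays. From a record $(R_{t-1},\dots,R_1,v)$, the allowed curves at address $j$ are
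$$\phi(z)=\big(z,\ R_{t-1},\dots,R_1,\ v+s(z-j_t)\big),\qquad s\in\mathbb F.$$
Evaluating at $z=j_t$ recovers the record, which gives (S1).

For (S2), let $f$ be a multilinear polynomial over $\mathbb F$ with $f(j)=b_j$ at every address. In round $t$, the run at $j$ uses
$$f(R_1,\dots,R_{t-1},z,j_{t+1},\dots,j_d)$$
as the last coordinate of its curve. By induction, this takes the required value at $z=j_t$. Every run ends at $(R_d,\dots,R_1,f(R_1,\dots,R_d))$.

With two actions, the initial bit takes one step to enter, and each slope or point takes $w$ steps. Thus $h=1+2dw$ and $n=(d+1)w$. Lemma 7 gives a fleet with horizon $H_0=O(d\log d)$ and $O(\kappa^2d^2)$ agents.

Run $\lfloor H/H_0\rfloor$ copies consecutively on disjoint sets of agents, deferring all payments to the last step. The controller and the adversary of Lemma 7 act separately in each copy, so both bounds add. The gap is at least $\lfloor H/H_0\rfloor\kappa/16$, and the number of agents is $O(\kappa^2Hd)$. $\square$

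### A.6 Proof of Corollary 4

Truncate the discounted fleet after $H$ steps. Multiply the reward at step $t$ by $\gamma^t$, and add $\gamma^H\mathbb EV(x')$ to the last reward. The resulting fleet has local values $\gamma^tV$ and regrets $\gamma^tc$. Its loss consists of the first $H$ terms of the discounted loss. Since regrets are nonnegative, its centralized loss is no larger than the discounted one.

Follow the policy of Theorem 2 for $H$ steps and the optimal fault-free policy afterward. The remaining terms total at most $\kappa\gamma^H/(1-\gamma)\le\varepsilon\kappa$, which proves the upper bound.

The fleets in Theorems 1 and 3 pay only at their last step. Make their terminal states absorbing with reward zero. Discounting then multiplies every loss by $\gamma^{H-1}$, and $\gamma^{H-1}\ge(1-1/H)^{H-1}\ge1/e$ when $H\le1/(1-\gamma)$. $\square$
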